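# Sharpest Consistent Approximations in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing method returns cluster points of nearly stationary points of approximating functions, and the standard guarantee is that these are stationary in the sense of Clarke. We determine the strongest guarantee that is possible. For a locally Lipschitz function of at least six variables, there is a smallest set of such cluster points among all locally uniformly convergent smoothings. It consists of the points at which the function fails to be metrically regular with a continuous solution mapping or, equivalently, at which the weak slope of the function or of its negative vanishes. A single smoothing attains this set, with the usual tradeoff between error and curvature away from it. For piecewise affine functions, the criterion is contractibility of the cones of descent and ascent directions, and no algorithm decides it. The answer changes if only epi-convergence is required. Every proper lower semicontinuous function of at least two variables has consistent approximations by polynomials that deliver exactly the closure of the Mordukhovich condition.

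## 1 Introduction

A nonsmooth problem is often solved by computing nearly stationary points of a sequence of smooth problems. What this achieves is measured by the optimality condition that the cluster points satisfy. In the nonconvex setting, the available results usually involve a convex hull of subgradients and therefore accept points with obvious directions of descent. Is this loss an artifact of the approximations in common use? Which stationary points appear in the limit no matter how the approximations are built? Can one sequence of approximations eliminate all the others?

This paper answers these questions. They arise from the work of Royset [19] on problems of the form
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x)=\iota_X(x)+h\big(F(x)\big), \tag{1.1}
$$
with $X$ closed, $h$ proper, lower semicontinuous, and convex, and $F$ locally Lipschitz; see also [9] and the earlier concept of Polak [14]. There, $\varphi$ is paired with a set-valued mapping $S$ that expresses an optimality condition. Pairs $(\varphi^\nu,S^\nu)$ are *consistent approximations* of $(\varphi,S)$ if $\varphi^\nu$ epi-converges to $\varphi$ and $S^\nu$ converges graphically to $S$. They are *weakly consistent* if the second requirement is relaxed to $\operatorname{LimOut}(\operatorname{gph}S^\nu)\subset\operatorname{gph}S$. The mapping $S$ in [19] is deliberately convexified to leave room for approximation errors. We take $S^\nu=\nabla\varphi^\nu$ and ask how small $S^{-1}(0)$ can be.

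Earlier work gives bounds from both sides. Mollifiers produce only Clarke subgradients in the limit [10], and Czarnecki and Rifford [7] obtain convergence of the graphs of the gradients to the graph of the Clarke subdifferential. Related guarantees for structured problems appear in [5, 6, 21]. An example of Warga [25], from his theory of derivate containers, shows that some Clarke subgradients can be avoided. In the other direction, Mordukhovich subgradients cannot be avoided under epi-convergence [18, Cor. 8.47]. Vichery [24] shows that the larger homological subdifferential cannot be avoided under uniform convergence. We are not aware of an earlier result that closes the gap under either mode of convergence.

Under epi-convergence, we show that the known lower bound on $S^{-1}(0)$ is attained by a single sequence of polynomials whenever $n\ge2$ (Theorem 2.1). This covers every feasible instance of (1.1) and needs no constraint qualification.

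Our main result, Theorem 3.3, concerns locally uniform convergence, which is part of the standard definition of a smoothing function [6]. We define a closed set $\Sigma(\varphi)$ between the Mordukhovich and the Clarke stationary points. Every smoothing retains $\Sigma(\varphi)$ and, if $n\ge6$, some smoothing retains nothing else. The set is described by the weak slope of Degiovanni and Marzocchi [8], Ioffe and Schwartzman [12], and Katriel [13]. Problems with fewer variables are covered after adding dummy variables; we do not settle whether these are needed. Both theorems are existence results and do not furnish efficient algorithms.

The construction behind Theorem 3.3 rests on Quinn's end theorem and thin $h$-cobordism theorem [15]. Removal of isolated critical points is a familiar topic in differential topology; see, for example, [20]. Here the Clarke stationary points may fill an open set, and the gradients must stay away from zero *uniformly* as the error vanishes. We obtain this uniformity by gluing finitely many local patterns along a colored lattice, a device that Tukia and Väisälä [23] developed from an idea of Carleson. Related uses of compactness and bounded geometry in controlled topology are found in [11, 2].

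Section 2 treats epi-convergence. Section 3 states the main theorem, and Section 4 gives examples. Section 5 builds smooth approximations of level-sets, and Section 6 derives the uniform estimates that complete the proof.

**Terminology.** The norm is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $K^r=K+\mathbb B(0,r)$. We write $O\Subset U$ if $\operatorname{cl}O$ is a compact subset of $U$. The abbreviations lsc and lLc mean lower semicontinuous and locally Lipschitz continuous. *Smooth* means $C^\infty$. Subgradients $\partial f$ are in the Mordukhovich sense, so $\operatorname{con}\partial f$ is the Clarke subdifferential of an lLc function. Set limits, graphical convergence, and epi-convergence $\xrightarrow{e}$ are as in [18]. For $C^1$ functions $\varphi^\nu$, we put
$$
\operatorname{Stat}\{\varphi^\nu\}=\big\{x \,\big|\, (x,0)\in\operatorname{LimOut}(\operatorname{gph}\nabla\varphi^\nu)\big\}.
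$$
These are the possible cluster points when the approximating problems are solved to stationarity with vanishing tolerances. A *smoothing* of $\varphi$ is a sequence of $C^1$ functions converging to $\varphi$ uniformly on compact sets. A continuous mapping is *proper* if preimages of compact sets are compact. A set *contracts in* a larger set if it is empty or its inclusion is homotopic to a constant.

## 2 Smooth Consistent Approximations

For a proper lsc function $\varphi$, let $\sigma$ be the largest lsc minorant of $x\mapsto\operatorname{dist}(0,\partial\varphi(x))$. If $\operatorname{dom}\varphi$ is closed and $\varphi$ is continuous relative to it, then $\operatorname{gph}\partial\varphi$ is closed and $\sigma(x)=0$ simply means $0\in\partial\varphi(x)$.

**2.1 Theorem** (sharpest epi-approximations). *Let $\varphi:\mathbb R^n\to\overline{\mathbb R}$ be a proper lsc function.*

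(a) *If $C^1$ functions $\varphi^\nu$ epi-converge to $\varphi$, then for every $x$ there are $x^\nu\to x$ with $\limsup\|\nabla\varphi^\nu(x^\nu)\|\le\sigma(x)$.*

(b) *If $n\ge2$, there are polynomials $\varphi^\nu$ with $\varphi^\nu\xrightarrow{e}\varphi$ and $\|\nabla\varphi^\nu\|\xrightarrow{e}\sigma$. In particular, $\operatorname{Stat}\{\varphi^\nu\}=\{\sigma=0\}$.*

**Proof.** Part (a) is known. Applying [18, Cor. 8.47] to every subsequence places $\operatorname{gph}\partial\varphi$, and thus its closure, in $\operatorname{LimInn}(\operatorname{gph}\nabla\varphi^\nu)$.

For (b), fix $\varepsilon\in(0,1)$, a ball $B=\mathbb B(0,\rho)$ meeting $\operatorname{dom}\varphi$, and a continuous function $s$ with $0\le s\le\sigma$ that vanishes outside $B$. The function
$$
g(x)=\min_{\|y\|\le\rho+1}\ \varphi(y)+\tfrac1{2\lambda}\|x-y\|^2
$$
is continuous and bounded below. For all small $\lambda>0$, each $x\in B$ and each corresponding minimizer $y$ satisfy
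$$
\|x-y\|/\lambda\ge s(x)-\varepsilon. \tag{2.1}
$$
This is clear if $\|x-y\|>\lambda\max s$. Otherwise $\|y\|<\rho+1$, so $(x-y)/\lambda\in\partial\varphi(y)$ has norm at least $s(y)$, and we use uniform continuity of $s$.

We claim that there is a smooth $G$ such that
$$
G\ge g-\varepsilon,\qquad \min_{\mathbb B(x,\varepsilon)}G\le g(x)+\varepsilon,\qquad \|\nabla G\|\ge s-3\varepsilon \tag{2.2}
$$
at every $x\in B$. Its graph will consist of narrow descending valleys separated by steep ridges.

*Arcs.* Put $w=\max\{s-2\varepsilon,\varepsilon\}$. Call a unit-speed path $\gamma$ *$\eta$-descending* if it ends in $\{s<3\varepsilon\}$ and
$$
g(\gamma(t'))+\int_t^{t'}w(\gamma(\tau))\,d\tau\le g(\gamma(t))+\eta\qquad\text{for all }t\le t'.
$$
If $s(x)\ge3\varepsilon$ and $d$ is the unit vector from $x$ toward a minimizer $y$, then (2.1) gives
$$
g(x+td)\le g(x)-t\big(w(x)+\varepsilon\big)+t^2/(2\lambda)\qquad\text{for }t\ge0.
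$$
Repeated steps of a fixed small length therefore reach $\{s<3\varepsilon\}$ and form an $\eta$-descending polygonal path, for any prescribed $\eta>0$. From a point of $\{s<3\varepsilon\}$, a short segment will do.

Given $\eta$ and finitely many points, there are *disjoint* smooth embedded $\eta$-descending arcs starting arbitrarily near these points. Indeed, suppose by induction that all but the last point have such arcs with tolerance $\eta/3$. Start an $\eta/3$-descending path near the last point and off those arcs. If it meets one of them, stop just before the first contact and continue alongside that arc to its end, within a thin tubular neighborhood. This is possible because $n\ge2$. Deleting loops preserves the descending property. The displacement from the old arc and the rounding of corners cost arbitrarily little, so the new arc is $\eta$-descending.

We take such arcs for $\eta=\varepsilon/2$. We choose the starting points so that every $x\in B$ is within $\varepsilon$ of a starting point $x'$ with $g(x')\le g(x)+\varepsilon$.

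*Valleys.* Let $\mu-1$ exceed the values of $g$ on $B$ and on the arcs. Extend an arc $\gamma:[0,l]\to\mathbb R^n$ slightly to $[-a,l+a]$, with $s<3\varepsilon$ on $\gamma([l,l+a])$. The descending property yields a smooth $\theta>g\circ\gamma-\varepsilon$ on this interval such that

- $\theta(0)=g(\gamma(0))$ and $\theta'<-w\circ\gamma$ on $[-a,l]$;
- the only critical point of $\theta$ is a nondegenerate minimizer in $(l,l+a)$;
- $\theta>\mu$ at both endpoints.

Near the arc, let $t(x)$ be the parameter of the nearest point and $d(x)$ the distance to it. Put $G_0=\theta(t)+kd^2$. For large $k$, the set $\{G_0\le\mu\}$ is a smoothly embedded closed disc close to the arc, and $\mu$ is a regular value. The vectors $\nabla t$ and $\nabla(d^2)$ are orthogonal, and $\|\nabla t\|=1$ on the arc. Hence, for large $k$, the discs of different arcs are disjoint, and on them $G_0\ge g-\varepsilon$ and $\|\nabla G_0\|\ge s-3\varepsilon$.

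*Ridges.* The complement $\Omega$ of the discs is connected because $n\ge2$. Extend $G_0$ smoothly so that on $\Omega$ it is a Morse function that exceeds $\mu$ and equals $\|x\|^2$ far out. It has finitely many critical points in $\Omega$. After composition with a diffeomorphism that is compactly supported in $\Omega$, none of them lies in $B$. Now take $G=\chi\circ G_0$, where $\chi$ is smooth, $\chi(t)=t$ for $t\le\mu-1$, $\chi'\ge1$, and $\chi'$ is sufficiently large on $[\mu,\infty)$. This proves (2.2).

Finally, for large $\nu$, apply the claim with $\rho=\nu$, $\varepsilon=1/\nu$, and functions $s^\nu$ increasing pointwise to $\sigma$. Epi-convergence is metrizable, and $g\xrightarrow{e}\varphi+\iota_{\mathbb B(0,\rho+1)}$ as $\lambda\searrow0$. We can thus choose $\lambda^\nu$ so small that $g^\nu\xrightarrow{e}\varphi$. Let $\varphi^\nu$ be a polynomial within $1/\nu$ of the resulting $G$ in $C^1(\mathbb B(0,\nu))$. By (2.2), $\varphi^\nu\xrightarrow{e}\varphi$ and $\liminf\|\nabla\varphi^\nu(x^\nu)\|\ge\sigma(x)$ whenever $x^\nu\to x$. Part (a) gives the remaining inequality. ∎

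Along a subsequence, $\nabla\varphi^\nu$ converges graphically to some $S$ [18, Thm. 5.36]. We then have consistent approximations of $(\varphi,S)$ with $S^{-1}(0)=\{\sigma=0\}$, and no smaller set is possible. The restriction $n\ge2$ is necessary: $C^1$ functions on $\mathbb R$ that epi-converge to $-|x|$ have local maximizers tending to $0$.

## 3 Persistent Stationary Points

The ridges in Section 2 are unavailable under uniform convergence, and more stationary points persist. The relevant property is metric regularity in which the solution can be chosen continuously.

**3.1 Definition** (continuous regularity). A continuous function $f$ on an open set $U\subset\mathbb R^n$ is *$\kappa$-regular* at $\bar x$, where $\kappa>0$, if there is a continuous mapping $H$ from a neighborhood of $(\bar x,0)\in\mathbb R^n\times\mathbb R$ into $U$ such that
$$
f\big(H(x,t)\big)=f(x)+t,\qquad \|H(x,t)-x\|\le\kappa|t|. \tag{3.1}
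$$
It is $\kappa$-regular on $U$ if this holds at every point of $U$. We denote by $\Sigma(f)$ the relatively closed set of points at which $f$ is not $\kappa$-regular for any $\kappa$.

Recall from [8] that the *weak slope* of $f$ at $\bar x$ is positive if there are $c>0$ and a continuous $D$, defined for $x$ near $\bar x$ and small $t\ge0$, with $\|D(x,t)-x\|\le t$ and $f(D(x,t))\le f(x)-ct$. The next proof uses composition of local deformations, as in [8], and the Lyusternik–Graves iteration.

**3.2 Proposition** (properties of regularity). *Let $f$ be continuous on an open set $U$.*

(a) *If $f$ is $\kappa$-regular on $U$, then (3.1) holds with one continuous $H$ defined on $\{(x,t)\mid\mathbb B(x,\kappa|t|)\subset U\}$.*

(b) *Suppose that $q\in[0,1)$ and that a continuous $G$ satisfies $|f(G(x,t))-f(x)-t|\le q|t|$ and $\|G(x,t)-x\|\le\kappa|t|$ near $(\bar x,0)$. Then $f$ is $\kappa/(1-q)$-regular at $\bar x$.*

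(c) *If $f$ is a locally uniform limit of functions $f^\nu$ that are $\kappa$-regular on $U$, then $f$ is $2\kappa$-regular on $U$.*

(d) *If $f$ is lLc, then $x\in\Sigma(f)$ if and only if the weak slope of $f$ or of $-f$ vanishes at $x$. Moreover,*
$$
\{x\mid 0\in\partial f(x)\cup\partial(-f)(x)\}\ \subset\ \Sigma(f)\ \subset\ \{x\mid 0\in\operatorname{con}\partial f(x)\}.
$$

**Proof.** (a) Choose countably many local mappings $H_i$ and compactly supported continuous $\theta_i\ge0$ such that the sets $\{\theta_i>0\}$ cover $U$ and $H_i(x,t)$ is defined for $x\in\operatorname{supp}\theta_i$ and $|t|\le\max\theta_i$. Let
$$
T_i(x,t)=\big(H_i(x,s),\,t-s\big),
$$
where $s$ is the projection of $t$ on $[-\theta_i(x),\theta_i(x)]$, with $T_i(x,t)=(x,t)$ if $\theta_i(x)=0$. Each $T_i$ is continuous, preserves $f(x)+t$, and replaces $\mathbb B(x,\kappa|t|)$ by a ball contained in it.

Apply these mappings in a fixed order in which every index recurs infinitely often. The first components converge to a point of the initial ball, which we call $H(x,t)$. Take $i$ with $\theta_i(H(x,t))>0$. Since $|t|$ cannot decrease by a fixed amount infinitely often, $T_i$ is eventually applied at a pair $(x',t')$ with $|t'|<\theta_i(x')$. After that, the iteration is constant with second component zero. The strict inequality persists for nearby initial data, so $H$ is locally a finite composition of continuous mappings. It satisfies (3.1).

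(b) Set $x_0=x$, $t_k=f(x)+t-f(x_k)$, and $x_{k+1}=G(x_k,t_k)$. Then $|t_k|\le q^k|t|$. Near $(\bar x,0)$, the iterates converge uniformly to the required mapping.

(c) Let $\mathbb B(\bar x,2\kappa\tau)\subset U$. Pass to a subsequence with $|f^\nu-f|\le2^{-\nu-4}\tau$ on this ball, and let $H^\nu$ be given by (a). For $\|x-\bar x\|\le\kappa\tau$, put $G(x,0)=x$ and
$$
G(x,t)=H^\nu\big(H^{\nu+1}(x,(1-\lambda)t),\,\lambda t\big)\quad\text{if } |t|=(1+\lambda)2^{-\nu-1}\tau,\ \ \lambda\in[0,1].
$$
The formulas match at the endpoints and $\|G(x,t)-x\|\le\kappa|t|$, so $G$ is continuous. Also $|f(G(x,t))-f(x)-t|\le4\cdot2^{-\nu-4}\tau\le|t|/2$. Now apply (b).

(d) Given $H$, the mappings $H(x,\mp t/\kappa)$ show that both weak slopes are positive. Conversely, let $D_-$ and $D_+$ be deformations for $f$ and $-f$ with a common constant $c$, and let $L\ge c$ be a local Lipschitz constant. Then (b) applies to $G(x,\pm t)=D_\pm(x,t/L)$, $t\ge0$, with $q=1-c/L$.

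If $0\notin\operatorname{con}\partial f(x)$, translations along a suitable fixed direction serve as $D_\pm$. If $f$ is $\kappa$-regular at $x$, then (3.1) forces all regular subgradients of $\pm f$ near $x$ to have norm at least $1/\kappa$. This gives the two inclusions. ∎

**3.3 Theorem** (sharpest smoothing). *Let $\varphi:\mathbb R^n\to\mathbb R$ be lLc.*

(a) *For every smoothing $\{\varphi^\nu\}$ of $\varphi$ and every $x\in\Sigma(\varphi)$, there are $x^\nu\to x$ with $\nabla\varphi^\nu(x^\nu)\to0$.*

(b) *If $n\ge6$, there are smooth $\varphi^\nu$ with $|\varphi^\nu-\varphi|\le3/\nu$ on $\mathbb R^n$ and $\operatorname{Stat}\{\varphi^\nu\}=\Sigma(\varphi)$. In fact, for every compact $K$ disjoint from $\Sigma(\varphi)$, there is $c>0$ such that, for all large $\nu$,*
$$
c\le\|\nabla\varphi^\nu\|\le1/c\quad\text{and}\quad\|\nabla^2\varphi^\nu\|\le\nu/c\quad\text{on }K. \tag{3.2}
$$

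**Proof.** If (a) fails, then $\|\nabla\varphi^\nu\|>1/\kappa$ on a fixed open ball around $x$, for some $\kappa$ and along a subsequence. The implicit function theorem, applied in the direction of the gradient, shows that these functions are $\kappa$-regular on the ball. Proposition 3.2(c) gives $x\notin\Sigma(\varphi)$, a contradiction.

Proposition 6.2 below constructs functions with the estimates in (b). These imply $\operatorname{Stat}\{\varphi^\nu\}\subset\Sigma(\varphi)$, and (a) gives equality. ∎

Adding variables on which $\varphi$ does not depend replaces $\Sigma(\varphi)$ by its product with a Euclidean space. In this sense, (b) applies in every dimension.

**3.4 Corollary** (strongest optimality condition). *Let $n\ge6$ and let $\varphi:\mathbb R^n\to\mathbb R$ be lLc.*

(a) *Consider all $S$ for which $(\varphi,S)$ has weakly consistent approximations $(\varphi^\nu,\nabla\varphi^\nu)$ given by a smoothing. Among the sets $S^{-1}(0)$ there is a smallest one, namely $\Sigma(\varphi)$. It is attained with full consistency.*

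(b) *One has $(x,v)\in\operatorname{LimOut}(\operatorname{gph}\nabla\varphi^\nu)$ for every smoothing if and only if $x\in\Sigma(\varphi-\langle v,\cdot\rangle)$. The same holds if only smoothings with gradients uniformly bounded near $x$ are admitted.*

**Proof.** For (a), use Theorem 3.3 and pass to a graphically convergent subsequence of the gradients. For (b), apply the theorem to $\varphi-\langle v,\cdot\rangle$. ∎

Part (b) identifies the intersection of all derivate containers, in the sense of Warga, that are generated by smoothings of $\varphi$.

## 4 Examples

The set $\Sigma(\varphi)$ can be made explicit for many composite problems.

**4.1 Example** (convex-composite functions and min-functions). Suppose that $\varphi=h\circ F$ with $h$ real-valued and convex and $F$ of class $C^1$, or that $\varphi$ is a minimum of finitely many $C^1$ functions. Then $\Sigma(\varphi)$ is the set of Clarke stationary points. Thus, no smoothing of a min-function improves on the exponential one in [19, Example 3.5], although the approximations of Theorem 2.1 can.

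**Detail.** Either $\partial\varphi$ or $\partial(-\varphi)$ is convex-valued, so the two bounds in Proposition 3.2(d) coincide. ∎

**4.2 Example** (piecewise affine functions). Let $\varphi$ be continuous and piecewise affine, as when it is computed by a ReLU network. Then $\bar x\notin\Sigma(\varphi)$ if and only if, for all $x$ in a neighborhood of $\bar x$, both cones
$$
\{d\mid\varphi'(x;d)<0\}\qquad\text{and}\qquad\{d\mid\varphi'(x;d)>0\}
$$
are nonempty and contractible.

**Detail.** Near $x$, the function $\varphi$ equals $\varphi(x)+f(\cdot-x)$, where $f=\varphi'(x;\cdot)$. If $x\notin\Sigma(\varphi)$, positive homogeneity makes $f$ $\kappa$-regular on $\mathbb R^n$, so $H$ is globally defined. The homotopy $d\mapsto H(\lambda d,f(d)-f(\lambda d))$ preserves $f$. As $\lambda$ decreases from $1$ to $0$, it deforms $\{f<0\}$ into the curve $\{H(0,t)\mid t<0\}$. Hence this cone is nonempty and contractible, and likewise the other one. Since $\Sigma(\varphi)$ is closed, necessity follows.

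For sufficiency, we use induction on $n$, the case $n=0$ being vacuous. Let $f=\varphi'(\bar x;\cdot)$. By homogeneity, $f$ satisfies the cone condition at every point. Consider $y\ne0$ and note that $f'(y;d+ty)=f'(y;d)+tf(y)$. If $f(y)\ne0$, translation along $y$ shows that $y\notin\Sigma(f)$. If $f(y)=0$, then $f'(y;\cdot)$ is a function on $\mathbb R^n/\mathbb Ry$ that satisfies the cone condition, and $y\notin\Sigma(f)$ by induction. Compactness and homogeneity now make $f$ $\kappa$-regular on $\mathbb R^n\setminus\{0\}$ for some $\kappa$.

Put $p(x)=H(x,-3)$ outside the interior of a large cube centered at $0$. Triangulate the cube so that $f$ varies by less than $1$ on each simplex $\tau$, and let $C(\tau)=\{f<\max_\tau f-2\}$. These sets increase with $\tau$. They are contractible because $\{f<\alpha\}$ is star-shaped for $\alpha>0$ and homeomorphic to $\{f<0\}$ for $\alpha\le0$. Boundary simplices satisfy $p(\tau)\subset C(\tau)$, so $p$ extends over the cube, one skeleton at a time, with the same property.

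Now $f(p(x))\le f(x)-1$ everywhere and $p(x)-x$ is bounded. The deformation $t\,p(x/t)$, after a linear change of $t$, shows that $f$ has positive weak slope at $0$. The same applies to $-f$, and we invoke Proposition 3.2(d). ∎

The next functions are the normal forms from the Morse theory of Agrachev, Pallaschke, and Scholtes [1], where their connection with simplicial complexes appears.

**4.3 Example** (min-max functions and undecidability). Let $\Delta$ be a nonempty simplicial complex with vertices among $1,\dots,m$, where $m\ge\max\{7,\dim\Delta+5\}$. On $E=\{x\in\mathbb R^m\mid\sum_ix_i=0\}\cong\mathbb R^{m-1}$, let
$$
\varphi(x)=\min_{\emptyset\neq\tau\in\Delta}\ \max_{i\notin\tau}\ x_i .
$$
The origin is never Mordukhovich stationary. Nevertheless, it persists under every smoothing if and only if $\Delta$ is not contractible. Consequently, *no algorithm decides whether a given point of a piecewise linear function with integer coefficients persists under every smoothing.*

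**Detail.** Each inner maximum is convex and takes negative values, so $0$ is not among its subgradients at the origin. Thus $0\notin\partial\varphi(0)$.

If $y\ne0$, not all coordinates of $y$ equal $\varphi(y)$. There is then $d\in E$ with $d_i=1$ whenever $y_i=\varphi(y)$. For $x$ near $y$ and small $|t|$, we have $\varphi(x+td)=\varphi(x)+t$. Hence $\Sigma(\varphi)\subset\{0\}$, and by Example 4.2 only the two cones at the origin matter.

The cone $\{\varphi<0\}$ is the union over $\tau\in\Delta$ of the open convex sets $C_\tau=\{x\in E\mid x_i<0\text{ for }i\notin\tau\}$. Several of these sets intersect exactly when the corresponding faces do. By the nerve theorem [3], $\{\varphi<0\}$ is homotopy equivalent to $\Delta$.

Likewise, $\{\varphi>0\}$ is the union of the sets $-C_\tau$ over the Alexander dual $\Delta^*=\{\tau\mid\{1,\dots,m\}\setminus\tau\notin\Delta\}$, and it is homotopy equivalent to $\Delta^*$. The choice of $m$ puts all triples in $\Delta^*$, which is therefore simply connected. If $\Delta$ is contractible, then $\Delta^*$ is acyclic by Alexander duality [4] and hence contractible.

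The equivalence now follows from Example 4.2 and Theorem 3.3. Contractibility of finite simplicial complexes is undecidable, as a consequence of a theorem of Novikov; see [22, Appendix]. ∎

If $\Delta$ is a path with three edges, every coordinate agrees with $\varphi$ on some open cone. The origin is then Clarke stationary, but a smoothing removes it. If $\Delta$ is acyclic and not simply connected, all the cones in Example 4.2 have the homology of a point, and still the origin persists. Contractibility therefore cannot be replaced by a condition on homology.

## 5 Approximation of Level-Sets

From now on, $n\ge6$. The plan is to replace closely spaced level-sets of a regular function by smooth hypersurfaces and then connect consecutive hypersurfaces by short curves. Apart from textbook facts, we need two results from topology.

Let $W$ be a smooth $n$-manifold whose boundary is the disjoint union of two closed parts $M_0$ and $M_1$. A *product* in $W$ is a diffeomorphism $\Psi$ from $P\times[0,1]$, with $P\subset M_0$ open, onto an open subset of $W$ such that $\Psi(p,0)=p$ and $\Psi(p,1)\in M_1$. Its *tracks* are the curves $\Psi(p,\cdot)$, and tracks of homotopies are defined similarly. Given a mapping $e$ into a metric space $Y$, the *size* of a track is the diameter of its image under $e$. A *$\delta$-product over* $Y'\subset Y$ is a product that covers $e^{-1}(Y')$ and has tracks of size less than $\delta$.

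The following is the smooth, locally simply connected case of [15, Thms. 1.4 and 2.7]; see also [16, 17].

**5.1 Theorem** (Quinn). *Let $Y$ be a locally compact and locally contractible subset of a Euclidean space.*

(a) *(End theorem.) Let $E$ be a smooth $n$-manifold, and let $e:E\to Y$ be continuous and proper on the boundary of $E$. Call an open $N\subset E$ a neighborhood of the end if $e$ is proper on $E\setminus N$. Suppose that the following hold for every such $N$.*

1. *$e(N)=Y$.*
2. *For each $y\in Y$ and each neighborhood $Z$ of $y$, there are smaller neighborhoods $N'$ of the end and $Z'$ of $y$ such that points of $N'\cap e^{-1}(Z')$ can be joined, and loops in that set can be contracted, within $N\cap e^{-1}(Z)$.*
3. *The identity of $E$ is homotopic to a mapping into the complement of a neighborhood of the end. The homotopy can be chosen to fix $E\setminus N$ and to have tracks of size less than any prescribed positive continuous function on $Y$.*

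*Then $E$ is obtained from a smooth manifold $E'$ by deleting a part of its boundary, and $e$ extends to a proper mapping $e':E'\to Y$.*

(b) *(Thin $h$-cobordism theorem.) Let $Y_1\subset Y_2$ be compact subsets of $Y$ with compact neighborhoods $Y_1'\subset Y_2'$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that $W$ is as above, $e:W\to Y$ is proper, and:*

1. *For $i=0,1$, the inclusion of $e^{-1}(Y_2')$ in $W$ is homotopic to a mapping into $M_i$, by a homotopy that fixes points of $M_i$ and has tracks of size less than $\delta$.*
2. *For each relative $2$-complex $(T,T_0)$ and continuous $u:T\to Y_2'$ and $v:T_0\to W$ with $e\circ v=u$ on $T_0$, the mapping $v$ extends continuously to $T$ with $e\circ v$ within $\delta$ of $u$.*
3. *A $\delta$-product over $Y_1'$ is given.*

*Then there is an $\varepsilon$-product over $Y_2$ that agrees with the given one over $Y_1$.*

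Fix $L,\kappa\ge1$ and put $\Lambda=\kappa L$. We call $f$ *admissible* on an open set $U$ if it is $\kappa$-regular on $U$ and $L$-Lipschitz on convex subsets of $U$. We always take $H$ from Proposition 3.2(a), and we write
$$
e(x)=H(x,-f(x)).
$$
This mapping retracts its domain onto $f^{-1}(0)$ and moves $x$ by at most $\kappa|f(x)|$.

If $I$ is an interval and $\mathbb B(\bar x,\Lambda r)\subset U$, then
$$
f^{-1}(I)\cap\mathbb B(\bar x,r)\ \text{ contracts in }\ f^{-1}(I)\cap\mathbb B(\bar x,\Lambda r). \tag{5.1}
$$
To see this, put $x_\lambda=(1-\lambda)x+\lambda\bar x$ and use the homotopy $H(x_\lambda,f(x)-f(x_\lambda))$. It preserves $f$ and stays in the larger ball. At $\lambda=1$, it factors through the interval $I\cap[f(\bar x)-Lr,f(\bar x)+Lr]$. In particular, relatively open subsets of $f^{-1}(0)$ can serve as $Y$ in Theorem 5.1.

**5.2 Definition** (cuts, slabs, and fields). Let $f$ be admissible on an open set $V$. A *$\delta$-cut* for $f$ on $V$ is a relatively closed smooth $n$-dimensional submanifold $A\subset V$, with boundary $M$, such that

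- (C1) $V\cap\{f\le-\delta\}\subset A\setminus M$ and $A\subset\{f<\delta\}$;
- (C2) $M\cap\mathbb B(x,r)$ contracts in $M\cap\mathbb B(x,\Lambda r+\delta)$ whenever the latter ball lies in $V$.

Two cuts with $A_0\subset A_1\setminus M_1$ bound the *slab* $W=A_1\setminus(A_0\setminus M_0)$. For open $V'\subset V$, a *$\delta$-field* on $W\cap V'$ is a smooth unit vector field that enters $W$ transversally along $M_0$, leaves transversally along $M_1$, and has maximal integral curves of finite length and diameter at most $\delta$.

Cuts and fields remain such when the open set shrinks or when $\delta$, $L$, and $\kappa$ increase. A $\delta$-cut for $f$ is a $(\delta+\eta)$-cut for every admissible function within $\eta$ of $f$.

If $\mathbb B(x,\delta)\subset V'$, the integral curve of a $\delta$-field through $x$ stays in a compact set and has finite length. It therefore runs from $M_0$ to $M_1$. By transversality, the curves that do so are the tracks of a product.

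**5.3 Proposition** (retraction onto a cut). *There is $b\ge1$, depending only on $n,L,\kappa$, with the following property. Suppose that $A$ is as in Definition 5.2, except that (C2) is only required when $\Lambda r+\delta\le b\delta$. Then there is a continuous*
$$
\pi:\{x\mid\mathbb B(x,\kappa|f(x)|+b\delta)\subset V\}\to M
$$
*that fixes points of $M$ and satisfies $\|\pi(x)-x\|\le\kappa|f(x)|+b\delta$. Moreover, $A$ is a $(b+\kappa)\delta$-cut.*

**Proof.** Put $d_0=3\kappa$, $d_{k+1}=\Lambda(d_k+1)+2$, and $b=d_n$. Triangulate the open set
$$
B=\{x\mid |f(x)|<2\delta,\ \mathbb B(x,b\delta)\subset V\}
$$
with simplices of diameter at most $\delta$ and with $M\cap B$ as a subcomplex. We define $\hat\pi:B\to M$ so that it is the identity on $M\cap B$ and moves the $k$-skeleton by at most $d_k\delta$.

For a vertex $v\notin M$, the curve $H(v,t-f(v))$, $|t|\le\delta$, meets $M$ by (C1). Let $\hat\pi(v)$ be such a point. Next, consider a $(k+1)$-simplex with a vertex $v$ that is not contained in $M$. Its boundary is mapped into $M\cap\mathbb B(v,(d_k+1)\delta)$. By (C2), $\hat\pi$ extends over the simplex and moves it by at most $d_{k+1}\delta$.

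Now set $\pi(x)=\hat\pi(H(x,t-f(x)))$, where $t$ is the projection of $f(x)$ on $[-\delta,\delta]$. This mapping has the asserted properties.

For $x\in M\cap\mathbb B(\bar x,r)$, we have $|f(x_\lambda)|\le\delta+\lambda Lr$. Hence $\pi(x_\lambda)$ is a contraction within $M\cap\mathbb B(\bar x,\Lambda r+(b+\kappa)\delta)$ whenever this ball lies in $V$. ∎

**5.4 Proposition** (existence of cuts). *If $f$ is admissible on $U$, $V\Subset U$ is open, and $\delta>0$, then there is a $\delta$-cut for $f$ on $V$.*

**Proof.** Choose an open $V_1$ with $V\Subset V_1\Subset U$, and let $Y=V_1\cap f^{-1}(0)$. If $Y$ is empty, take $A=V\cap\{f<0\}$. Otherwise, choose $a>0$ with $(\operatorname{cl}V_1)^{4\kappa a}\subset U$ and a smooth $u$ with $|u-f|<a/2$ that has $-a$ as a regular value. Let
$$
\bar E=\{x\mid u(x)\ge-a,\ f(x)\le0,\ e(x)\in Y\},\qquad E=\bar E\setminus Y.
$$
Then $\bar E$ is a neighborhood of $Y$ in $\{f\le0\}$, and $e:\bar E\to Y$ is proper. The set $E$ is a smooth manifold whose boundary is closed in $\bar E$. An open $N\subset E$ is a neighborhood of the end exactly when $N\cup Y$ is open in $\bar E$. We verify the three conditions in Theorem 5.1(a).

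First, suppose that $y\in Y\setminus e(N)$. For small $t>0$, no $x\in E$ with $f(x)>-2t$ satisfies $e(x)=y$, because such a point would lie in $N$. Let $u_t$ be smooth, with $|u_t-f|<t/2$ and with $-t$ as a regular value. Put $T=E\cap\{u_t=-t\}$.

The curve $\gamma(s)=H(y,s)$, $-2t\le s\le t$, passes from $\{u_t<-t\}$ to $\{u_t>-t\}$. For small $t$, its intersection number with $T$ modulo $2$ is therefore one. The homotopy $H(x,-\lambda f(x))$ of $T$ stays in $\{-3t/2<f\le0\}$ and so avoids the endpoints of $\gamma$. Only a compact part of $T$, within $O(t)$ of $y$, comes near $\gamma$. The homotopy thus preserves the intersection number. But it ends in $Y\setminus\{y\}$, which misses $\gamma$. This contradiction proves condition 1.

Second, for small $r$, the set $\{f<0\}\cap\mathbb B(y,\Lambda r)$ lies in $N\cap e^{-1}(Z)$. By (5.1), condition 2 holds with $N'=N\cap\{\kappa|f|<r/2\}$ and $Z'=Z\cap\mathbb B(y,r/2)$.

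Third, let $\theta\ge0$ be continuous on $\bar E$, positive on $Y$, and zero on $E\setminus N$ and near the boundary of $E$. If $\theta$ is sufficiently small as a function, then $H(x,-\lambda\theta(x))$ is a proper homotopy of $\bar E$ that preserves $E$ and has tracks as small as prescribed. Its final image is closed in $\bar E$ and misses $Y$. This gives condition 3.

We obtain $E'=E\cup P$ and $e'$. Since $e$ is proper on the boundary of $E$, the added set $P$ is a union of boundary components of $E'$. Define $q:E'\to\bar E$ as the identity on $E$ and as $e'$ on $P$.

If $x^k\in E$ tends to $p\in P$, then $f(x^k)\to0$, since otherwise a subsequence would converge in $E$. Therefore $x^k\to e'(p)$ in $\mathbb R^n$, and $q$ is continuous. It is proper because $e\circ q=e'$.

For a small $\eta>0$, choose a closed smooth collar $P\times[0,1]\subset E'$, disjoint from the boundary of $E$, such that $q(\{p\}\times[0,1])\subset\mathbb B(q(p),\eta)$ for all $p$. By properness of $q$, there is $\beta>0$ such that $P\times(0,1)$ contains $V\cap\{-\beta<f<0\}$. Consequently,
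$$
A=\big(V\cap\{f<0\}\big)\setminus\big(P\times(0,1)\big)
$$
is a closed submanifold of $V$ with boundary $M=V\cap(P\times\{1\})$.

We may assume that $2(\Lambda+1)\eta<\delta$. Then (C1) holds because $|f\circ q|\le L\eta$ on the collar. For (C2), slide $M\cap\mathbb B(x,r)$ along the collar into $\{-\beta<f<0\}\cap\mathbb B(x,r+2\eta)$. Contract it by (5.1), and project the contraction along the collar back to $M$. The result stays in $\mathbb B(x,\Lambda r+\delta)$. ∎

**5.5 Proposition** (extension of fields). *Let $f$ be admissible on $V$, let $V'\subset V$ be open, and let $K\subset V$ and $C\subset K\cap V'$ be compact. For each $\varepsilon>0$, there is $\delta>0$ with the following property. If $W$ is a slab between two $\delta$-cuts for $f$ on $V$ and $\xi$ is a $\delta$-field on $W\cap V'$, then some product in $W$ covers $W\cap K$, has tracks of diameter less than $\varepsilon$, and has unit tangent field $\xi$ on $W\cap C$.*

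**Proof.** Choose $r>0$ with $K^{5r}\subset V$ and $C^{5r}\subset V'$. Put
$$
Y=f^{-1}(0)\cap\operatorname{int}K^{3r},\qquad W^\circ=\{x\in W\cap\operatorname{int}K^{4r}\mid e(x)\in Y\}.
$$
For small $\delta$, the mapping $e:W^\circ\to Y$ is proper and moves points by at most $\kappa\delta$. We apply Theorem 5.1(b) to $W^\circ$, where $Y_1,Y_1',Y_2,Y_2'$ are the intersections of $Y$ with $C^r,C^{2r},K^r,K^{2r}$. The constants in $O(\delta)$ below depend only on $n,L,\kappa$.

Let $\pi_0$ and $\pi_1$ be the retractions from Proposition 5.3. Define $\rho$ as $\pi_0$ on $A_0$, as the identity on $W$, and as $\pi_1$ off $A_1$. It is a continuous retraction onto $W$. For small $\delta$, it is defined at the points of $K^{4r}$ with $|f|=O(\delta)$ and moves them by $O(\delta)$.

The homotopies $\rho((1-\lambda)x+\lambda\pi_i(x))$ give condition 1 with tracks of size $O(\delta)$. In condition 2, we have $\|v-u\|\le\kappa\delta$ on $T_0$. Extend $v-u$ to a continuous $w:T\to\mathbb B(0,\kappa\delta)$. Then $\rho(u+w)$ extends $v$, and its image under $e$ is within $O(\delta)$ of $u$. Finally, the integral curves of $\xi$ furnish an $O(\delta)$-product over $Y_1'$.

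For small $\delta$, we thus obtain an $\varepsilon/2$-product over $Y_2$ that agrees with the given one over $Y_1$. It has the required properties once $\kappa\delta<\min\{r,\varepsilon/4\}$. ∎

**5.6 Proposition** (extension of cuts). *Let $f$ be admissible on $U$, let $V'\subset U$ and $V''\Subset U$ be open, and let $C\subset V'$ be compact. For each $\varepsilon>0$, there is $\delta>0$ such that every $\delta$-cut on $V'$ agrees on $C\cap V''$ with an $\varepsilon$-cut on $V''$.*

**Proof.** Fix an open $V_1\Subset U$ containing $V''\cup C$, and put $\eta=\varepsilon/(2\Lambda+2)$. Let $A_0$ be the given cut. By Proposition 5.4, there is a $\delta$-cut $A_1$ for $f-2\delta$ on $V_1$. On $V'\cap V_1$, both are $3\delta$-cuts for $f$, and they bound a slab $W$.

For small $\delta$, Proposition 5.5 with no prescribed field gives a product $\Psi$ that covers $W\cap C$ and has tracks of diameter less than $\eta$. Let $\theta:P\to[0,1]$ be smooth, compactly supported, and equal to $1$ for all tracks meeting $C$. Then
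$$
A=A_1\setminus\{\Psi(p,t)\mid t>1-\theta(p)\}
$$
is a closed smooth submanifold of $V_1$ that agrees with $A_0$ on $C$. It satisfies (C1) with $3\delta$. Its boundary is the image of $M_1$ under a homeomorphism that moves points by less than $\eta$, so (C2) holds with $\delta+(\Lambda+1)\eta$. Thus $A$ is an $\varepsilon$-cut if also $3\delta\le\varepsilon$. ∎

## 6 Rates and Uniform Estimates

The results of Section 5 control the diameters of the integral curves, but a lower bound on gradients requires control of their lengths. We obtain it by using only finitely many local pieces, regardless of the accuracy.

Let $\varphi:\mathbb R^n\to\mathbb R$ be lLc, let $U=\mathbb R^n\setminus\Sigma(\varphi)$, and put
$$
f_j^\nu(x)=\nu\varphi(x/\nu)-j,\qquad j\in\mathbb Z.
$$
This rescaling preserves the Lipschitz and regularity constants. For each open $O\Subset U$, compactness furnishes $L,\kappa\ge1$ such that $\varphi$ is $L$-Lipschitz and $\kappa/2$-regular on a neighborhood of $\operatorname{cl}O$. We call such constants *suitable* for $O$.

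Given a family of cuts or fields, restrict each member to each cube $z+(-1,1)^n$, $z\in\mathbb Z^n$, contained in its open set, and translate by $-z$. The family has *finitely many patterns* if only finitely many objects arise. The same is then true for lattice cubes of any fixed larger size.

A *system of $\delta$-cuts over $O$* consists of $\delta$-cuts $A_j^\nu$ for $f_j^\nu$ on $\nu O$, for all $j$ and all large $\nu$, with finitely many patterns. If $\delta\le1/3$, then $A_j^\nu$ and $A_{j+1}^\nu$ bound a slab $W_j^\nu$. A *system of fields over $O$* consists of $D$-fields on the sets $W_j^\nu\cap\nu O$, for a single $D<\infty$, again with finitely many patterns.

**6.1 Proposition** (patching). *Let $O\Subset U$ and $O'\Subset O''\Subset U$ be open, where $O'$ and $O''$ may be empty.*

(a) *Fix constants suitable for $O\cup O''$. For each $\varepsilon>0$, there is $\delta>0$ such that every system of $\delta$-cuts over $O''$ agrees over $O\cap O'$ with a system of $\varepsilon$-cuts over $O$.*

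(b) *Suppose that sets $A_j^\nu$ are given that form a system of $1/3$-cuts over some neighborhood of each point of $U$. Then every system of fields over $O''$ agrees over $O\cap O'$ with a system of fields over $O$.*

**Proof.** We treat both parts together. A *structure* means a cut in (a) and a field on a given slab in (b). In (b), cover $\operatorname{cl}O$ by finitely many of the stated neighborhoods, and take suitable constants that dominate theirs. Let $Q=(-4,4)^n$ and $K=[-3,3]^n$.

*Step 1: uniform extension.* Let $\mathcal F$ be the uniform closure of the set of $L$-Lipschitz, $\kappa/2$-regular functions $f$ on $Q$ with $\inf_Q|f|\le1$. It is compact by the Arzelà–Ascoli theorem. Its members are admissible by Proposition 3.2(c).

Fix $\eta\in(0,1)$ and a finite collection of pairs $(V',C)$, with $V'\subset Q$ open and $C\subset K\cap V'$ compact. For $p\in\mathcal F$, Propositions 5.5 and 5.6 give a tolerance $\delta(p)\le\eta$ that works for all these pairs and produces $\eta/2$-structures on $\operatorname{int}K$. Cover $\mathcal F$ by finitely many balls with centers $p$ and radii $\delta(p)/2$. Let $\delta$ be the smallest radius, and *label* each $f\in\mathcal F$ by the center of a ball containing it.

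If $f$ has label $p$, a $\delta$-cut for $f$ is a $\delta(p)$-cut for $p$, and an $\eta/2$-cut for $p$ is an $\eta$-cut for $f$. We conclude:

(E) For $f\in\mathcal F$, every $\delta$-structure on $V'$ agrees on $C\cap\operatorname{int}K$ with an $\eta$-structure on $\operatorname{int}K$, which can be chosen to depend on $f$ only through its label. In (b), the slab is assumed to lie between $\delta$-cuts for $f$ on $Q$.

If $|f|>1$ on $Q$, cuts are empty or full and slabs are empty. Then (E) is trivial, and we use the sign of $f$ as its label.

*Step 2: colors and tolerances.* In (a), put $\ell=1$. In (b), $\ell$ is a positive integer to be chosen shortly. Divide all lengths and function values by $\ell$, and write $\omega=\nu/\ell$.

Let $Z$ consist of the lattice points within max-norm distance $1$ of $\omega O$. Give color $0$ to those within max-norm distance $1$ of $\omega O'$. Give the others colors $1,\dots,J=8^n$ according to their residues modulo $8$. For large $\nu$ and $z\in Z$, the rescaled $f_j^\nu$ is $L$-Lipschitz and $\kappa/2$-regular on $z+Q$. If $z$ has color $0$, then also $z+Q\subset\omega O''$.

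Let $\Omega_k(r)$ be the union of the cubes $z+(-r,r)^n$ with $z\in Z$ of color at most $k$. Put $r_k=2-k/J$. For $z$ of color $k\ge1$, consider
$$
V'=\big(\Omega_{k-1}(r_{k-1})-z\big)\cap Q,\qquad C=\big(\operatorname{cl}\Omega_{k-1}(r_k)-z\big)\cap K. \tag{6.1}
$$
All such pairs belong to a finite collection that depends only on $n$, and we use that collection in (E).

Set $\delta_J=\min\{\varepsilon,1/4\}$ in (a) and $\delta_J=1/4$ in (b). Going backward, put $\eta_k=\delta_k/(b+\kappa)$, and let $\delta_{k-1}\le\eta_k$ be the tolerance that (E) gives for $\eta_k$.

In (a), we take $\delta=\delta_0$. In (b), let the given system consist of $D$-fields, and choose $\ell\ge\max\{2,D\}/\delta_0$. For large $\nu$, each $z+Q$ with $z\in Z$ lies in one of the rescaled neighborhoods of the finite cover. The two cuts bounding $W_j^\nu$ are then $\delta_0$-cuts for the rescaled $f_j^\nu$ on that cube.

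*Step 3: gluing.* Fix $\nu$ and $j$. The given system furnishes a $\delta_0$-structure on $\Omega_0(r_0)$. Suppose that we have a $\delta_{k-1}$-structure on $\Omega_{k-1}(r_{k-1})$. At each $z$ of color $k$, apply (E) with the pair (6.1). The cubes $z+K$ of this color are disjoint. The extensions and the old structure on $\Omega_{k-1}(r_k)$ therefore fit together on $\Omega_k(r_k)$.

An open subset of $\Omega_k(r_k)$ with diameter less than $1$ lies either in $\Omega_{k-1}(r_k)$ or in $z+\operatorname{int}K$ for some $z$ of color $k$. On every such subset, the result is an $\eta_k$-structure. It is then a $\delta_k$-structure on all of $\Omega_k(r_k)$. For cuts, this follows from Proposition 5.3 because $b\eta_k\le1/4$. For fields, a curve of diameter greater than $\eta_k$ would have a subarc with diameter between $\eta_k$ and $1$, which is impossible; finiteness of length is then a local matter.

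After $J$ stages, we have a structure on $\Omega_J(1)\supset\omega O$. It agrees with the given one on $\Omega_0(1)\supset\omega(O\cap O')$.

*Step 4: counting patterns.* In (E), make the same choice whenever the translated input is the same, across all $z$, $j$, and $\nu$. The input consists of the label, the pair (6.1), the old structure on $V'$, and, in (b), the two cuts on $Q$.

We claim that the translated restrictions of the stage-$k$ structures to $\Omega_k(r_k)\cap(z+Q)$, $z\in\mathbb Z^n$, form a finite set. For $k=0$, this follows from the assumption on the given system. If it holds for $k-1$, only finitely many inputs, and hence finitely many extensions, occur at stage $k$. Each restriction is assembled from an old one and a bounded number of these extensions, in finitely many relative positions. The claim follows. Since $\ell$ is a fixed integer, undoing the scaling leaves finitely many patterns. ∎

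**6.2 Proposition** (error and gradient estimates). *There are smooth $\varphi^\nu:\mathbb R^n\to\mathbb R$ with $|\varphi^\nu-\varphi|\le3/\nu$ such that, for each compact $K\subset U$, the estimates (3.2) hold for some $c>0$ and all large $\nu$.*

**Proof.** From a compact exhaustion of $U$, choose open sets $O_i\Subset O_i^+\Subset U$, $i\ge1$, such that the $O_i$ cover $U$, the family $\{O_i^+\}$ is locally finite in $U$, and $O_i^+\cap O_k^+=\emptyset$ for $|i-k|\ge2$. Put $O_0=O_0^+=\emptyset$. Fix suitable constants for each $O_i^+$ with $i$ even.

For odd $i$, let $\delta_i$ be the tolerance in Proposition 6.1(a) for
$$
\varepsilon=1/3,\qquad O=O_i,\qquad O'=O_{i-1}\cup O_{i+1},\qquad O''=O_{i-1}^+\cup O_{i+1}^+,
$$
with constants that dominate those of the two neighbors. For even $i$, the same proposition with $O''=\emptyset$ gives a system of $\min\{\delta_{i-1},\delta_{i+1},1/3\}$-cuts over $O_i^+$. Extend these systems over the odd sets. This yields systems of $1/3$-cuts over all $O_i$ that agree on overlaps. Applying Proposition 6.1(b), first for even and then for odd $i$, yields systems of fields that agree on overlaps.

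Over any compact subset of $U$, only finitely many of the systems matter. For large $\nu$, the integral curves there have uniformly bounded diameters and run from $M_j^\nu$ to $M_{j+1}^\nu$. For $x\in W_j^\nu$, define
$$
G^\nu(x)=j+\frac{\text{length of the integral curve from }M_j^\nu\text{ to }x}{\text{length of the whole integral curve through }x}.
$$
By (C1), the slabs cover the region in question and $|G^\nu-f_0^\nu|\le4/3$.

The function $G^\nu$ is continuous. It is smooth on each slab, with positive derivative along the field. At a point of $M_j^\nu$, its two one-sided gradients are positive multiples of the same normal vector. Thus $G^\nu$ is lLc and $0\notin\operatorname{con}\partial G^\nu$.

On a lattice cube, $G^\nu$ is determined up to an integer constant by the cuts and fields within a bounded distance, for a bounded number of consecutive $j$. Hence, for fixed $i$, only finitely many functions occur on the cubes $z+Q$ that meet $\nu O_i$, up to translations and additive constants. Outer semicontinuity of Clarke subdifferentials and compactness now give $s_i,c_i>0$ such that, for all large $\nu$ and $x\in\nu O_i$,
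$$
c_i\le\|v\|\le1/c_i\qquad\text{for all }v\in\operatorname{cl}\operatorname{con}\bigcup\nolimits_{y\in\mathbb B(x,s_i)}\partial G^\nu(y). \tag{6.2}
$$
We may assume that $1/s_i$ is a Lipschitz constant for $\varphi$ near $\operatorname{cl}O_i$.

Let $G_i^\nu$ be the convolution of $G^\nu$ with a fixed nonnegative mollifier supported in $\mathbb B(0,s_i)$. Put $\varphi_i^\nu(x)=G_i^\nu(\nu x)/\nu$ on $O_i$. For $\nu\ge\nu_i$, where we take $\nu_i\ge i$, this function is smooth and within $3/\nu$ of $\varphi$. Its gradient is bounded and its Hessian is $O(\nu)$.

Let $\{\chi_i\}$ be a smooth partition of unity on $U$ with $\chi_i$ compactly supported in $O_i$. Let $\psi^\nu$ be any smooth function within $1/\nu$ of $\varphi$ on $\mathbb R^n$, and set
$$
\varphi^\nu=\psi^\nu+\sum_{i:\ \nu_i\le\nu}\chi_i\,(\varphi_i^\nu-\psi^\nu).
$$
The sum is finite, so $\varphi^\nu$ is smooth. It is a pointwise convex combination of functions within $3/\nu$ of $\varphi$.

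Near a compact $K\subset U$ and for large $\nu$, we have $\varphi^\nu=\sum_i\chi_i\varphi_i^\nu$ with a fixed finite set of indices. Since $\sum_i\nabla\chi_i=0$,
$$
\nabla\varphi^\nu=\sum\nolimits_i\chi_i\nabla\varphi_i^\nu+\sum\nolimits_i(\varphi_i^\nu-\varphi)\nabla\chi_i .
$$
The second sum is $O(1/\nu)$. At $x\in K$, choose $i$ with the largest $s_i$ among the indices with $\chi_i(x)>0$. The first sum then belongs to the convex set in (6.2) for this $i$ and the point $\nu x$. This gives both gradient bounds in (3.2). The Hessian bound follows from the product rule. ∎

This completes the proof of Theorem 3.3.

## References

1. A. A. Agrachev, D. Pallaschke, and S. Scholtes. On Morse theory for piecewise smooth functions. *J. Dynam. Control Systems* 3, 1997.
2. O. Attie. A surgery theory for manifolds of bounded geometry. arXiv:math/0312017.
3. A. Björner. Topological methods. In *Handbook of Combinatorics*. Elsevier, 1995.
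4. A. Björner and M. Tancer. Combinatorial Alexander duality: a short and elementary proof. *Discrete Comput. Geom.* 42, 2009.
5. J. V. Burke and T. Hoheisel. Epi-convergent smoothing with applications to convex composite functions. *SIAM J. Optim.* 23, 2013.
6. X. Chen. Smoothing methods for nonsmooth, nonconvex minimization. *Math. Program.* 134, 2012.
7. M.-O. Czarnecki and L. Rifford. Approximation and regularization of Lipschitz functions: convergence of the gradients. *Trans. Amer. Math. Soc.* 358, 2006.
8. M. Degiovanni and M. Marzocchi. A critical point theory for nonsmooth functionals. *Ann. Mat. Pura Appl.* 167, 1994.
9. W. de Oliveira and J. O. Royset. Composite optimization using local models and global approximations. arXiv:2602.11594.
10. Y. M. Ermoliev, V. I. Norkin, and R. J-B Wets. The minimization of semicontinuous functions: mollifier subgradients. *SIAM J. Control Optim.* 33, 1995.
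11. S. C. Ferry. Topological finiteness theorems for manifolds in Gromov–Hausdorff space. *Duke Math. J.* 74, 1994.
12. A. Ioffe and E. Schwartzman. Metric critical point theory 1. Morse regularity and homotopic stability of a minimum. *J. Math. Pures Appl.* 75, 1996.
13. G. Katriel. Mountain pass theorems and global homeomorphism theorems. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 11, 1994.
14. E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.
15. F. Quinn. Ends of maps, I. *Ann. of Math.* 110, 1979.
16. F. Quinn. Ends of maps, II. *Invent. Math.* 68, 1982.
17. F. Quinn. Lectures on controlled topology: mapping cylinder neighborhoods. arXiv:math/0201212.
18. R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
19. J. O. Royset. Consistent approximations in composite optimization. *Math. Program.* 201, 2023. arXiv:2201.05250.
20. R. Sadykov and S. Trunov. The minimal number of critical points of a smooth function on a closed manifold and the ball category. arXiv:2208.09939.
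21. S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272.
22. M. Tancer. Recognition of collapsible complexes is NP-complete. *Discrete Comput. Geom.* 55, 2016.
23. P. Tukia and J. Väisälä. Lipschitz approximation and quasiconformal extension. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 6, 1981.
24. N. Vichery. Homological differential calculus. arXiv:1310.4845.
25. J. Warga. Fat homeomorphisms and unbounded derivate containers. *J. Math. Anal. Appl.* 81, 1981.
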